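# A Short Proof of Convergence for Parameter Learning from Stochastic Teachers and Liars

Claude

*Autonomous unpublished manuscript*

**Abstract**

A learner looks for a point in an interval by asking for directions. Each answer is true with a fixed probability $p\neq 1/2$, and the learner is not told whether $p$ is above or below $1/2$. Raghunath, Oommen and Kuipers showed that their algorithm CPL–ATS finds the point to any prescribed accuracy, with probability arbitrarily close to one. Their analysis imports the $\epsilon$-optimality of the linear reward-inaction ($L_{RI}$) automaton.

We give a short proof of their theorem for the same algorithm, including the required $\epsilon$-optimality. The automaton whose sub-interval contains the point turns out to need no analysis, because all of its possible outputs are harmless. The other two automata are handled by two telescoping sums and Markov's inequality. No outside result on learning automata and no martingale convergence theorem is used. The argument also gives explicit parameters that do not depend on the location of the point.

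**Keywords:** Learning Automata, Stochastic Point Location, Reward-Inaction Scheme, Deceptive Environments.

## 1. Introduction

Suppose that a robot must find a point $\lambda^\star$ on a line, guided by an adviser who says "left" or "right". The adviser may be a teacher who sometimes errs, or a liar who sometimes tells the truth. Raghunath, Oommen and Kuipers (1997), cited below as ROK, designed a search that copes with both. It cuts the current interval into thirds, runs a learning automaton on each third, and uses the three outputs to discard part of the interval.

Their main result is that this search recognizes the type of adviser and locates $\lambda^\star$, with arbitrarily high accuracy and confidence. It is announced in their abstract and established through their Theorems 2, 3, 5 and 6. We state it in one piece as Theorem 3 and prove it from first principles. Sections 2 and 4 fix the definitions, and Sections 5 and 6 contain the whole proof.

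## 2. The Stochastic Point Location Problem

A point $\lambda^\star\in[0,1)$ is fixed and unknown. The learner may query any $z\in[-1,2)$. The *true* answer is *Right* if $z<\lambda^\star$ and *Left* if $z\ge\lambda^\star$. Conditionally on the query and on everything before it, the environment returns the true answer with probability $p$, and the opposite answer otherwise.

Following ROK, we call the environment *Informative* if $p>1/2$ and *Deceptive* if $p<1/2$. Every $p\in[0,1]$ other than $1/2$ is allowed.

## 3. Related Work

Oommen (1997) treated the Informative case by a random walk on a grid, and Oommen and Raghunath (1998) introduced the tertiary search. ROK added the test for deception. A $d$-ary version appears in Oommen, Raghunath and Kuipers (2006). Our numbering and comparisons refer to the 1997 report. Other algorithms also handle deception (Zhang et al., 2017; Glimsdal & Granmo, 2017), but their guarantees do not concern CPL–ATS.

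The analysis of ROK has six lemmas and six theorems. It computes the penalty probabilities for every position of $\lambda^\star$, inverts the resulting implications by Bayes' rule, derives constraints between neighbouring automata, and then passes to a dual environment. We keep one observation from it: an automaton whose sub-interval misses $\lambda^\star$ has reward probabilities $p$ and $1-p$. This is contained in their Lemma 2 and Theorem 4, and it suffices.

The probabilistic core, which ROK quote without proof, is the $\epsilon$-optimality of $L_{RI}$. It is due to Norman (1968), who bounds the absorption probability by exponential comparison functions; see also Narendra and Thathachar (1989). Lamberton, Pagès and Tarrès (2004, Theorem 2) prove it by estimating the derivatives of the solution of a Poisson equation. The closest argument to ours that we know is that of Oyarzun and Ruf (2014, Theorem 2.1). They show that the action probability converges almost surely to $0$ or $1$, and that a suitably concave transform of it remains a submartingale when the steps are small.

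All three proofs study the almost sure limit. Ours stays at a finite time and replaces the analytic estimates by the expansion of one square. Its error bound is linear in the step size, like that of Lamberton et al., and is weaker than Norman's.

The ingredients have precedents. The sum (2) below is standard (Lamberton et al., 2004, Proposition 2; Oyarzun & Ruf, 2014, Lemma 2.1). The idea that small steps make the noise small relative to the drift is explained informally by Oyarzun and Ruf, and is used for gradient bandits by Mei et al. (2023). Tracking the squared distance to a convex set is the device of Blackwell (1956). Our contribution is to combine these for $L_{RI}$ and to shorten the analysis of the search.

## 4. Continuous Point Location with Adaptive Tertiary Search

This section restates the algorithm of ROK.

### 4.1 Notations and Definitions

The parameters are a reward factor $\theta\in(0,1)$, a number of steps $N\ge1$, a decision threshold $\epsilon\in(0,1/2)$ and a resolution $\rho\in(0,1)$. We put
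$$a=1-\theta,\qquad K=\lceil\log_{3/2}(1/\rho)\rceil .$$
Search intervals are closed on the left and open on the right. The thirds of an interval $\Delta$ are $\Delta^1,\Delta^2,\Delta^3$, from left to right.

### 4.2 Construction of the Learning Automata

An *epoch* on $\Delta$ runs a fresh automaton $\mathcal A^j$ on each $\Delta^j$ for $N$ steps.

1. *Actions.* The automaton chooses at random between *Left* and *Right*, initially with equal probabilities. It queries a uniform point in the chosen half of $\Delta^j$.

2. *Feedback.* The action is rewarded if the answer agrees with it. This is equation (1) of ROK.

3. *Update.* After a reward, the probability of the other action is multiplied by $\theta$, and the chosen action receives the remaining probability. Without a reward, nothing changes.

4. *Output.* If an action has probability at least $1-\epsilon$ after $N$ steps, the output $\Omega^j$ is that action. Otherwise it is *Inside*.

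5. *Pruning.* The vector $\vec\Omega=(\Omega^1,\Omega^2,\Omega^3)$ is *consistent* if it appears in Table 1, which then gives the next interval.

| $\Omega^1$ | $\Omega^2$ | $\Omega^3$ | $\Delta^{new}$ |
|---|---|---|---|
| Left | Left | Left | $\Delta^1$ |
| Inside | Left | Left | $\Delta^1$ |
| Right | Left | Left | $\Delta^1\cup\Delta^2$ |
| Right | Inside | Left | $\Delta^2$ |
| Right | Right | Left | $\Delta^2\cup\Delta^3$ |
| Right | Right | Inside | $\Delta^3$ |
| Right | Right | Right | $\Delta^3$ |

Table 1: The pruning rule of ROK.

CPL–ATS begins with a *screening epoch* on $[-1,2)$. If the output is consistent, it declares the environment Informative. Otherwise it declares the environment Deceptive and reverses all later answers, which exchanges rewards and penalties.

It then runs *search epochs*, starting from $[0,1)$, until the interval has length at most $\rho$, and returns the midpoint. We count an inconsistent output in a search epoch as a failure, so what the algorithm does next in that case is immaterial.

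## 5. Convergence in an Informative Environment

Lemma 1 proves that a single automaton is $\epsilon$-optimal. Lemma 2 applies it to the two thirds that miss $\lambda^\star$. Theorem 1 shows that those two outputs alone make the pruning correct.

**Lemma 1.** *Let an automaton start from equal probabilities and follow rule 3. Suppose that, given the past, its two actions are rewarded with fixed probabilities $r>s$, and put $d=r-s$. If $x_n$ is the probability of the worse action after $n$ steps, then*
$$\limsup_{N\to\infty}\Pr(x_N>\epsilon)\le \frac{8a}{d}.$$

*Proof.* Put $y_n=1-x_n$, $D_n=y_{n+1}-y_n$ and $h_n=E[x_ny_n]$. Write $E_n$ for expectation given the first $n$ steps. Given those steps, $D_n$ equals $ax_n$ with probability $ry_n$, equals $-ay_n$ with probability $sx_n$, and is zero otherwise. Hence
$$E_nD_n=ad\,x_ny_n,\qquad E_nD_n^2=a^2x_ny_n(rx_n+sy_n)\le a^2x_ny_n. \tag{1}$$
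Summing the first identity gives $ad\sum_{n<N}h_n=Ey_N-\frac12\le\frac12$ for every $N$. Thus
$$\sum_{n\ge0}h_n\le\frac1{2ad}. \tag{2}$$

The same sum controls how far $y_n$ falls below its starting value. Let $u_n=\max(\frac12-y_n,\,0)$. Since $\frac12-y_{n+1}\le u_n-D_n$, we have $u_{n+1}\le|u_n-D_n|$. By (1),
$$E_nu_{n+1}^2\le u_n^2-2u_nE_nD_n+E_nD_n^2\le u_n^2+a^2x_ny_n .$$
Summing from $u_0=0$ and using (2) gives $Eu_n^2\le a/(2d)$. By Markov's inequality,
$$\Pr\left(y_n\le\tfrac14\right)\le16\,Eu_n^2\le\frac{8a}{d}\qquad\text{for all }n. \tag{3}$$

If $x_N>\epsilon$, then either $y_N\le\frac14$ or $x_Ny_N>\epsilon/4$. Therefore
$$\Pr(x_N>\epsilon)\le\frac{8a}{d}+\frac{4h_N}{\epsilon},$$
and $h_N\to0$ by (2). □

From now on, $\eta$ denotes $\Pr(x_N>\epsilon)$ for the values $r=\max(p,1-p)$ and $s=1-r$, so that $d=|2p-1|$. This number depends only on $d,\theta,N$ and $\epsilon$.

**Lemma 2.** *Suppose that $\lambda^\star\notin\Delta^j$. With probability $1-\eta$, the output $\Omega^j$ points towards $\lambda^\star$ if the environment is Informative, and away from $\lambda^\star$ if it is Deceptive.*

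*Proof.* All queries in $\Delta^j$ have the same true answer, namely the direction towards $\lambda^\star$. That action is therefore rewarded with probability $p$, and the opposite action with probability $1-p$. The better of the two is output exactly when $x_N\le\epsilon$. □

**Theorem 1** (ROK, Theorems 2 and 3). *Let the environment be Informative and let $\lambda^\star\in\Delta$. With probability at least $1-2\eta$, an epoch on $\Delta$ has a consistent output and $\lambda^\star\in\Delta^{new}$.*

*Proof.* Two of the thirds miss $\lambda^\star$. By Lemma 2, with probability at least $1-2\eta$, both of their automata point towards it. In that event,
$$\vec\Omega=\begin{cases}(\ast,\ \mathit{Left},\ \mathit{Left})&\text{if }\lambda^\star\in\Delta^1,\\ (\mathit{Right},\ \ast,\ \mathit{Left})&\text{if }\lambda^\star\in\Delta^2,\\ (\mathit{Right},\ \mathit{Right},\ \ast)&\text{if }\lambda^\star\in\Delta^3,\end{cases}$$
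where $\ast$ is any of the three outputs. These are rows 1–3, 3–5 and 5–7 of Table 1, which retain $\Delta^1$, $\Delta^2$ and $\Delta^3$ respectively. □

## 6. Convergence in a Deceptive Environment

Lemma 2 also justifies the screening epoch. The main theorem then follows by a union bound.

**Theorem 2** (ROK, Theorems 5 and 6). *Suppose that $\lambda^\star\in\Delta^2$, as is always the case for $\Delta=[-1,2)$. With probability at least $1-2\eta$, the output of an epoch on $\Delta$ is consistent if the environment is Informative, and inconsistent if it is Deceptive.*

*Proof.* Theorem 1 covers the Informative case. In the Deceptive case, Lemma 2 gives $\vec\Omega=(\mathit{Left},\ast,\mathit{Right})$ with probability at least $1-2\eta$. Table 1 has no such row. □

**Theorem 3** (Main theorem). *Let $p\ne1/2$ and $\lambda^\star\in[0,1)$. With probability at least $1-2(K+1)\eta$, CPL–ATS*

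- *classifies the environment correctly after one epoch,*
- *keeps $\lambda^\star$ in every search interval, and*
- *stops within $3N(K+1)$ queries, with an estimate at distance at most $\rho/2$ from $\lambda^\star$.*

*In particular, let $\delta\in(0,1)$, and take any $\theta$ with*
$$0<1-\theta<\frac{\delta\,|2p-1|}{16(K+1)} .$$
*Then this probability exceeds $1-\delta$ for all sufficiently large $N$, uniformly in $\lambda^\star$.*

*Proof.* Call the screening epoch *good* if its verdict is correct. Call a search epoch *good* if its output is consistent and its new interval contains $\lambda^\star$. By Theorem 2, the screening epoch fails to be good with probability at most $2\eta$.

Now condition on the history before a search epoch, and suppose that all earlier epochs were good. The current interval contains $\lambda^\star$. The answers, after reversal where it applies, are true with probability $\max(p,1-p)$. So by Theorem 1, this epoch too fails to be good with probability at most $2\eta$.

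Summing over the position of the first failure, the probability of a failure within the first $K+1$ epochs is at most $2(K+1)\eta$. A good search epoch multiplies the length of the interval by at most $2/3$, and $(2/3)^K\le\rho$. In the absence of a failure, the algorithm therefore stops within $K$ search epochs, at an interval of length at most $\rho$ that contains $\lambda^\star$. Each epoch uses $3N$ queries.

Finally, $\eta$ does not depend on $\lambda^\star$, and Lemma 1 gives
$$\limsup_{N\to\infty}\,2(K+1)\eta\le \frac{16(K+1)a}{d}<\delta. \qquad\square$$

## 7. Implementation of the CPL–ATS Scheme

The proof is now complete. This section adds an explicit choice of $N$ and deals with a small discrepancy between the text of ROK and their pseudo-code.

### 7.1 Choice of the Parameters

**Theorem 4.** *For every $N\ge1$,*
$$\eta\le\frac{8a}{d}+\frac{2}{\epsilon adN}.$$
*Consequently, if $|2p-1|\ge d_0>0$, the three conclusions of Theorem 3 hold together with probability at least $1-\delta$ whenever*
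$$a\le\frac{\delta d_0}{32(K+1)}\qquad\text{and}\qquad N\ge\frac{8(K+1)}{\epsilon\,\delta\,a\,d_0}.$$

*Proof.* By (2), some $n<N$ has $h_n\le1/(2adN)$. By (1), $E_nx_N\le x_n$, and $x_n\le4x_ny_n$ on the event $y_n>\frac14$. Markov's inequality and (3) now give
$$\Pr(x_N>\epsilon)\le\Pr\left(y_n\le\tfrac14\right)+\frac1\epsilon E\left[x_N\mathbf 1_{\{y_n>1/4\}}\right]\le\frac{8a}{d}+\frac{4h_n}{\epsilon}.$$
This proves the first claim. With the stated $a$ and $N$, each of the two terms contributes at most $\delta/2$ to $2(K+1)\eta$. □

These values are sufficient, and we have not tried to optimize them.

### 7.2 The Screening Test in the Pseudo-code

We have used the screening test of Section 6 of ROK, which is the one their theorems concern. Their Figure 2, read literally, also declares the environment Deceptive on the consistent output $(\mathit{Right},\mathit{Inside},\mathit{Left})$. This does no harm when $p<1/2$. Since ROK assume a non-zero error probability, the remaining case is $1/2<p<1$.

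In that case the middle automaton of the screening epoch has fixed reward probabilities $r\ge s\ge1-p>0$. The identities in (1) remain valid when $r=s$, and they give
$$Ey_{n+1}^2-Ey_n^2=2E[y_nD_n]+ED_n^2\ge a^2s\,h_n .$$
Hence $\sum_nh_n<\infty$. The output *Inside* requires $x_Ny_N>\epsilon^2$, so its probability is at most $h_N/\epsilon^2$, which tends to zero. The last assertion of Theorem 3 thus holds for the literal pseudo-code as well, with the threshold for $N$ allowed to depend on $\lambda^\star$.

## 8. Conclusions

The convergence of CPL–ATS rests on two facts. First, the pruning table is correct as soon as the two automata that miss the point both indicate its direction. Second, the single sum $\sum_nE[x_ny_n]$ governs each of these automata. Because the sum is finite, the automaton reaches a decision, and because $a^2$ times the sum is small, the decision is rarely wrong.

The update rule enters the main proof only through $\eta$. As ROK observed for their analysis, any other $\epsilon$-optimal scheme may therefore replace $L_{RI}$. One takes $\eta$ to be the larger of its two error probabilities, according as the better action is *Left* or *Right*.
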